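# Time Invariance, Finite Lifetime Utility, and the Transversality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether lifetime utility can be infinite along a weakly maximal path of a discounted, concave, time-invariant stochastic model. We show that it cannot in (i) a reduced-form model with any real vector space of states and a finite irreducible Markov chain of shocks, if the path is interior and its returns are bounded on one side, and (ii) a one-sector model with i.i.d. shocks and any increasing concave differentiable utility function, if consumption is positive. In (ii), capital is essential, expected output is finite, and the marginal product at each stock is bounded away from zero across shocks. Result (i) removes the finiteness hypothesis from Kamihigashi's transversality theorem for CRRA utility in such models. In setting (ii), we identify technologies under which the transversality condition is necessary for every utility function. With finitely many shocks and strictly concave production, this is so if and only if the lowest marginal product at zero differs from one. With output $zF(x)+(1-\delta)x$, $F$ strictly concave, $0<\delta<1$, and $z$ lognormal, it is so if and only if $F'(0)<\infty$.

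*Keywords:* Transversality condition, weak maximality, time invariance, stochastic growth model, unbounded utility.

*JEL Classification Numbers:* C61, D90, O41

## 1 Introduction

Theorems on the necessity of transversality conditions (TVCs) usually assume that lifetime utility is finite. Weitzman (1973) assumes this for every feasible path. Ekeland and Scheinkman (1986) combine a summable bound on returns with a growth condition on utility.

Kamihigashi (2003) works with weak maximality (Brock, 1970), which also ranks paths of infinite utility. For a general stochastic growth model with CRRA utility, he shows that the TVC is necessary if utility is logarithmic or if lifetime utility is finite at the optimum. He can drop finiteness when the optimal path can be scaled upward, as under homogeneous or affine technologies. Kamihigashi (2005) adds the case of bounded utility. The recent continuous-time theorem of Bosi, Desmarchelier, and Pham (2026) still assumes both integrability and a growth condition on utility.

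Optimal paths with infinite utility do exist without discounting (Shell, 1969) and under exogenous technical progress (Brock and Gale, 1969). But the theorems above are commonly applied to models that are discounted and time-invariant. This paper asks whether the case they exclude can arise in such models at all.

In two settings it cannot. The first is a concave reduced-form model with a finite irreducible Markov chain of shocks, where we require an interior path with returns bounded on one side (Theorem 2.1). The second is the one-sector model of Brock and Mirman (1972), where utility may be unbounded on both sides, and growth and shocks may be unbounded. There we require positive consumption and a mild regularity assumption on the technology (Theorem 3.1).

We then ask whether the restriction on utility can be removed as well. In the one-sector model this depends on the technology near zero. The TVC is necessary for every utility function if small stocks can shrink proportionally with positive probability, or if some stock grows with certainty (Theorem 3.2). Between these cases lie technologies for which it fails for some smooth utility function, although lifetime utility is finite (Theorem 3.3). They include Cobb–Douglas production with partial depreciation and i.i.d. lognormal shocks.

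The closest work on the one-sector model is by Mitra and Roy. They show that, in the canonical model, continuous Euler policies satisfy the TVC and are optimal (2017). They also give sufficient conditions for optimality under unproductive technologies and unbounded growth (2020). Our question is the converse, and it is posed for all utility functions at once. Kamihigashi (1998) and Montrucchio and Privileggi (2001) show that utility functions with unbounded risk aversion can produce bubbles in asset pricing models. We know of no earlier result that derives finiteness from time invariance, or that characterizes technologies for which the TVC is always necessary.

Our starting point is the argument of Kamihigashi (2003, Theorem 2.3): at an optimum, a finite initial loss cannot buy an infinite gain. He obtains the gain by scaling the path. We obtain it by shifting the path in time, a type of variation that Michel (1982) uses to study the limit of the Hamiltonian. Advancing a utility stream by one period multiplies its value by $1/\beta$. If that value were infinite, mixing the optimal path with an advanced or delayed copy would yield an infinite gain.

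Section 2 treats the reduced-form model and Section 3 the one-sector model. Section 4 gives applications, and Section 5 concludes. Proofs of the theorems and propositions are in Appendix A.

## 2 The Reduced-Form Model

Given $x_0$, consider the problem

$$\text{“}\max_{\{x_t\}}\ \sum_{t=0}^\infty \beta^t Ev(x_t,x_{t+1},z_t)\text{”}.\tag{2.1}$$

**Assumption 2.1.** $\beta\in(0,1)$, and $\{z_t\}$ is an irreducible Markov chain on a finite set $Z$, with $z_0$ given.

**Assumption 2.2.** $B$ is a real vector space, and $v:B\times B\times Z\to[-\infty,\infty)$ is concave in its first two arguments.

Constraints are expressed by the value $-\infty$. A *path* specifies $x_{t+1}\in B$ as a function of the *history* $(z_0,\dots,z_t)$. Only histories of positive probability are considered. Write $v_t$ and $v_t^*$ for the returns along $\{x_t\}$ and $\{x_t^*\}$. The path $\{x_t^*\}$ is *optimal* if every $Ev_t^*$ is finite and, for every path,

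$$\liminf_{T\to\infty}\sum_{t=0}^T\beta^t(Ev_t-Ev_t^*)\le0.\tag{2.2}$$

**Assumption 2.3.** $\{x_t^*\}$ is optimal. At every history and for every $d\in B$, there is $\epsilon>0$ with $v(x_t^*,x_{t+1}^*+\epsilon d,z_t)>-\infty$.

This interiority condition requires no uniformity over time.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. Suppose the returns $v_t^*$ are bounded below, or bounded above, uniformly over dates and histories. Then $\sum_{t=0}^\infty\beta^tE|v_t^*|<\infty$.*

Now let $v(x,x',z)=u(g(x,x',z))$ on a convex set $X(z)$, and $v=-\infty$ elsewhere. Here $g(\cdot,\cdot,z)\ge0$ is concave, and either $u(c)=\ln c$ or $u(c)=c^\alpha/\alpha$ with $0\ne\alpha\le1$. Let $g_t^*$ be optimal consumption, and let $g_{t,2}^*$ be the one-sided derivative of $g$ at $(x_t^*,x_{t+1}^*)$ in the direction $(0,-x_{t+1}^*)$.

**Corollary 2.1.** *Let Assumptions 2.1–2.3 hold for this $v$. Suppose that at every history $g_t^*>0$, both $(x_t^*,0)$ and $(0,0)$ lie in $X(z_t)$, and $g(x_t^*,\lambda x_{t+1}^*,z_t)$ is nonincreasing and continuous in $\lambda\in(0,1]$. Then*

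$$\lim_{t\to\infty}\beta^tE[u'(g_t^*)g_{t,2}^*]=0.\tag{2.3}$$

Indeed, Kamihigashi (2003, Propositions 4.3 and 4.4) proves (2.3) under these conditions on $u$, $g$, and $X$, provided that $u=\ln$ or that $\sum_t\beta^tEu(g_t^*)$ is finite. A power utility function has constant sign, so Theorem 2.1 supplies the proviso.

Two deterministic examples show that interiority and the one-sided bound cannot be dropped.

**Example 2.1.** Let $\gamma=\beta^{-2}<A$, $x_0=1$, and $v(x,x')=2\sqrt{Ax-x'}$ for $0\le x'\le\gamma x$. Take the boundary path $x_t^*=\gamma^t$. Along any feasible path, $e_t=1-x_t/\gamma^t$ is nondecreasing and lies in $[0,1]$. By concavity, the sum in (2.2) is at most

$$(A-\gamma)^{-1/2}\Big[\gamma e_{T+1}-(A-\gamma)\sum_{t=1}^Te_t\Big].$$

Hence $\{x_t^*\}$ is optimal. Its utility is infinite, and the terms in (2.3) equal a positive constant.

**Example 2.2.** Let $v(x,x')=x-\beta x'$ on $\mathbb R_+^2$. Partial sums equal $x_0-\beta^{T+1}x_{T+1}$. Thus the interior path with $x_t^*=1$ for odd $t$ and $x_t^*=\beta^{-t}$ for even $t$ is optimal, and its utility series diverges.

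## 3 The One-Sector Model

Given $\beta\in(0,1)$ and $y_0>0$, consider

$$\text{“}\max\ \sum_{t=0}^\infty\beta^tEu(c_t)\text{”}\quad\text{s.t.}\quad c_t+x_{t+1}=y_t,\quad y_{t+1}=f(x_{t+1},z_{t+1}).\tag{3.1}$$

A path now consists of nonnegative measurable functions $c_t,x_{t+1}$ of $(z_1,\dots,z_t)$ satisfying these constraints.

**Assumption 3.1.** The shocks are i.i.d. copies of a random element $z$. The function $f$ is measurable. Each $f(\cdot,z):\mathbb R_+\to\mathbb R_+$ is continuous, increasing, concave, and differentiable on $(0,\infty)$, with $f(0,z)=0$. For each $x>0$,

$$Ef(x,z)<\infty,\qquad \operatorname*{ess\,inf}_z f'(x,z)>0.$$

**Assumption 3.2.** $u:\mathbb R_+\to[-\infty,\infty)$ is concave and differentiable on $(0,\infty)$, with $u'>0$ and $u(0)=u(0+)$.

Optimality is defined by (2.2), with $v_t=u(c_t)$. A path is *interior* if $c_t>0$ almost surely for all $t$. In that case $x_{t+1}>0$ too. Optimal paths are automatically interior when $u(0)=-\infty$.

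**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{c_t^*,x_{t+1}^*\}$ be an interior optimal path. Then $\sum_t\beta^tE|u(c_t^*)|<\infty$. Moreover, every path has a well-defined lifetime utility in $[-\infty,\infty)$, and the optimal path maximizes it.*

Thus weak maximality yields no interior solutions beyond those of ordinary maximization. The TVC for (3.1) is

$$\lim_{t\to\infty}Q_t=0,\qquad Q_t=\beta^tE[u'(c_t^*)x_{t+1}^*].\tag{3.2}$$

Define the worst-case technology and the marginal product at zero by

$$\varphi(x)=\operatorname*{ess\,inf}_z f(x,z),\qquad R(z)=\lim_{x\downarrow0}f(x,z)/x\in(0,\infty].$$

The function $\varphi$ is concave, nondecreasing, and positive on $(0,\infty)$.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, every interior optimal path satisfies (3.2) if any one of the following holds:*

1. $P(R(z)<1)>0$;
2. $\varphi(x)>x$ *for some* $x>0$;
3. $\limsup_{c\downarrow0}cu'(c)/(1+|u(c)|)<\infty$.

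Conditions 1 and 2 place no restriction on utility. Condition 3 is of the Ekeland–Scheinkman type, and it holds whenever relative risk aversion is bounded near zero. Given Theorem 3.1, its proof is the scaling argument of Kamihigashi (2003, footnote 22). What is new in that case is that neither finiteness nor a condition on $u$ at infinity is assumed.

The converse uses the following assumption.

**Assumption 3.3.** $\varphi(x)<x$ for all $x>0$. For all $\theta,\kappa>0$, there is $\eta>0$ such that

$$P\big(f((1+\theta)x,z)\le y\big)\le\kappa P\big(f(x,z)\le y\big)\qquad\text{whenever }0<y\le x\le\eta.\tag{3.3}$$

In words, no stock can be maintained with certainty, yet near zero a slightly larger stock makes any given fall much less likely.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.3 hold, and fix $\beta\in(0,1)$ and $y_0>0$. There is a negative utility function $u$, smooth on $(0,\infty)$, with $u'>0>u''$, $u'(0+)=\infty$, and $u'(\infty)=0$, for which (3.1) has a unique optimal path. This path is interior and has finite lifetime utility. Every $Q_t$ is finite, but*

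$$\limsup_{t\to\infty}Q_t=\infty.$$

## 4 Applications

Fix $\beta$ and $y_0$. Call the TVC *universally necessary* if, for every $u$ satisfying Assumption 3.2, every interior optimal path satisfies (3.2).

### 4.1 Finitely Many Shocks

**Proposition 4.1.** *Let Assumption 3.1 hold. Suppose $z$ takes finitely many values, each with positive probability, and each $f(\cdot,z)$ is strictly concave. Then the TVC is universally necessary if and only if $\min_zR(z)\ne1$.*

The exceptional case contains a deterministic example in closed form.

**Proposition 4.2.** *Let $f(x)=x/(1+x)$ and $y_0=1$, and define $u$ up to a constant by*

$$u'\Big(\frac1{s(s+1)}\Big)=\beta^{-(s-1)/2}\left[\frac{\Gamma(s/2+1)}{\Gamma((s+1)/2)}\right]^2,\qquad s>0.$$

*Then $u$ is increasing and strictly concave. The path*

$$c_t^*=\frac1{(2t+1)(2t+2)},\qquad x_{t+1}^*=\frac1{2t+2}$$

*is optimal and has finite lifetime utility, and $Q_t\to1/2$.*

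Here even the weaker condition $\liminf_tQ_t\le0$ fails.

### 4.2 Production with Depreciation

Let $f(x,z)=zF(x)+(1-\delta)x$, where $z>0$, $Ez<\infty$, and $\delta\in(0,1]$. Let $F$ be continuous and strictly concave, with $F(0)=0$ and $F'>0$ on $(0,\infty)$.

**Proposition 4.3.** *(i) If $\underline z=\operatorname{ess\,inf}z>0$, the TVC is universally necessary if and only if $\underline zF'(0)\ne\delta$.*

*(ii) If $z$ is lognormal and nondegenerate and $\delta<1$, the TVC is universally necessary if and only if $F'(0)<\infty$.*

The Inada condition $F'(0)=\infty$ therefore guarantees universal necessity when shocks are bounded away from zero, and destroys it when shocks are lognormal and depreciation is partial.

## 5 Concluding Remarks

In both models studied here, finiteness of lifetime utility at an interior optimum follows from optimality, subject to a one-sided bound on returns in the reduced-form model. In the one-sector model, the TVC can then fail only if utility is very steep near zero and the technology meets neither of the first two conditions of Theorem 3.2.

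Some cases remain open. Theorem 2.1 does not cover infinite shock spaces. Assumption 3.1 excludes lognormal shocks with full depreciation. Theorems 3.2 and 3.3 give exact criteria for the families in Section 4, but they do not classify all technologies. For instance, they leave aside those for which $\varphi$ is the identity near zero.

## A Proofs

### A.1 General Results

This subsection concerns (3.1) under Assumptions 3.1 and 3.2. Let $E_t$ denote expectation given $z_1,\dots,z_t$. Along an interior optimal path, write $m_t=u'(c_t^*)$. Since $Ef(\cdot,z)$ is finite and concave, $Ey_t$ and $Eu^+(c_t)$ are finite along every path. A convex combination of capital paths is feasible and gives at least the corresponding combination of consumptions.

**Lemma A.1.** *Along an interior optimal path, $m_t\ge\beta E_t[m_{t+1}f'(x_{t+1}^*,z_{t+1})]$.*

*Proof.* Take an event known at date $t$ on which $c_t^*$ is bounded away from zero. On this event save an extra $d>0$, and consume the proceeds at date $t+1$. By (2.2), the expected change in utility is nonpositive. Divide by $d$ and let $d\downarrow0$. Dominated convergence applies to the loss and Fatou's lemma to the gain. ∎

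Let $w$ be concave, nondecreasing, and finite on $(0,\infty)$. Define its $n$-period values by $W_0=0$ and

$$W_{n+1}(y)=\sup_{0\le x\le y}\{w(y-x)+I_n(x)\},\qquad I_n(x)=\beta EW_n(f(x,z)).$$

These functions are concave and nondecreasing. They are finite on $(0,\infty)$ because $f\ge\varphi>0$ and $Ef<\infty$. The next lemma is a version of the classical comparison between finite-horizon programs and Euler paths (Brock, 1971).

**Lemma A.2.** *Suppose the right derivative of $w$ is at most $u'$ on $(0,\infty)$. Along an interior optimal path, almost surely,*

$$W_n(y_t^*+d)-W_n(y_t^*)\le m_td\qquad\text{for all }n,t\text{ and }d\ge0.$$

*Proof.* The claim is trivial for $n=0$. If it holds for $n$, concavity of $f$ and Lemma A.1 give $I_n(x_{t+1}^*+d)-I_n(x_{t+1}^*)\le m_td$. So $I_n$ has slope at most $m_t$ to the right of $x_{t+1}^*$, and so does $w$ to the right of $c_t^*$.

Let $c+x=y_t^*+d$ with $c,x\ge0$. Choose $c'\in[\min(c,c_t^*),c]$ and $x'\in[\min(x,x_{t+1}^*),x]$ with $c'+x'=y_t^*$. Then

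$$w(c)+I_n(x)\le w(c')+I_n(x')+m_td\le W_{n+1}(y_t^*)+m_td.\qquad∎$$

The last lemma is a standard compactness argument from negative dynamic programming (Schäl, 1975).

**Lemma A.3.** *Let $w_n\downarrow w$ and $W_n\downarrow W$, where all these functions are nonpositive, concave, nondecreasing, and upper semicontinuous on $\mathbb R_+$. Suppose that for all $n$ and $y$,*

$$W(y)\le\max_{0\le x\le y}\{w_n(y-x)+\beta EW_n(f(x,z))\}.$$

*Then some path satisfies $\sum_t\beta^tEw(c_t)\ge W(y_0)$.*

*Proof.* The maximands are upper semicontinuous in $x$ by Fatou's lemma, and they decrease in $n$. The sets on which they are at least $W(y)$ are nonempty, compact, and nested. By monotone convergence,

$$W(y)\le\max_{0\le x\le y}\{w(y-x)+\beta EW(f(x,z))\}.$$

By concavity of $w$, the largest maximizer is nondecreasing on the interval where the maximum is finite. It is therefore measurable. Follow this policy, iterate the inequality, and use $W\le0$. ∎

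### A.2 Proof of Theorem 2.1

Adding a constant, we may assume that $v_t^*\ge0$ throughout or that $v_t^*\le0$ throughout. For a history $h=(z_0,\dots,z_t)$, let $|h|=t$, let $x^*(h)$ be the stock chosen at $h$, and put

$$S_n(h)=E\Big[\sum_{j=1}^n\beta^j|v^*_{|h|+j}|\ \Big|\ h\Big].$$

This is nondecreasing in $n$. For a string $k$ of further shocks, write $hk$ for the extended history and $P(k|z)$ for the probability of $k$ after shock $z$. If $h$ ends in $z$, then

$$S_{n+m}(h)=S_m(h)+\beta^m\sum_kP(k|z)S_n(hk),\tag{A.1}$$

where $k$ runs over strings of length $m$.

Let $h$ and $h'$ end in the same shock. Modify the optimal path at $h$ and its successors by setting

$$x(hk)=(1-\epsilon)x^*(hk)+\epsilon x^*(h'k)$$

for every $k$, including the empty string. By Assumption 2.3, the return at $h$ is finite for some $\epsilon\in(0,1)$. At $hk$ with $k$ nonempty, concavity and time invariance give a return of at least $(1-\epsilon)v^*(hk)+\epsilon v^*(h'k)$. So the sum in (2.2) is at least

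$$\epsilon P(h)\beta^{|h|}\sigma\,[S_{T-|h|}(h')-S_{T-|h|}(h)]-\text{constant},$$

where $\sigma=1$ for nonnegative returns and $\sigma=-1$ for nonpositive returns.

Now take a convex combination of finitely many such paths. By concavity and (2.2), for any such pairs $(h_i,h_i')$ and any weights $\omega_i>0$,

$$\liminf_{T\to\infty}\ \sigma\sum_i\omega_i[S_{T-|h_i|}(h_i')-S_{T-|h_i|}(h_i)]<\infty.\tag{A.2}$$

Let $\mu$ be the stationary distribution of the chain, which is strictly positive. For each $z$ fix a history $h_z$ ending in $z$, with $h_{z_0}=(z_0)$. Fix $m\ge1$ with $m\ge\max_z|h_z|$, and put $A_n=\sum_z\mu_zS_n(h_z)$. Index the pairs by $(z,k)$, where $k$ has length $m$ and last entry $z(k)$, and use the weights $\omega=\mu_zP(k|z)$. By stationarity and (A.1),

$$\sum\omega S_n(h_{z(k)})=A_n,\qquad\sum\omega S_n(h_zk)=\beta^{-m}(A_{n+m}-A_m).$$

If $\sigma=1$, take $(h,h')=(h_{z(k)},h_zk)$. The expression in (A.2) is at least

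$$\sum\omega[S_{T-m}(h_zk)-S_T(h_{z(k)})]=(\beta^{-m}-1)A_T-\beta^{-m}A_m.$$

If $\sigma=-1$, take $(h,h')=(h_zk,h_{z(k)})$. The expression is at least

$$\sum\omega[S_{T-2m}(h_zk)-S_{T-m}(h_{z(k)})]=(\beta^{-m}-1)A_{T-m}-\beta^{-m}A_m.$$

In both cases the nondecreasing sequence $A_n$ must be bounded. Hence so is $S_n(h_{z_0})$. ∎

### A.3 Proof of Theorem 3.1

We treat the positive and negative parts of utility separately.

First let $\bar u$ equal $u$ on $[1,\infty)$ and equal the tangent to $u$ at $1$ on $[0,1]$. Put $w=\bar u-\bar u(0)\ge0$. Lemma A.2 at $t=0$ gives

$$W_n(y)\le W_n(y_0)+m_0(y-y_0)^+.\tag{A.3}$$

Therefore

$$W_{n+1}(y_0)\le w(y_0)+\beta W_n(y_0)+\beta m_0Ef(y_0,z).$$

Since $\beta<1$, the sequence $W_n(y_0)$ is bounded. By (A.3), so is $W_n(y)$ for each $y$. Any path from $y$ satisfies $\sum_{t<n}\beta^tEw(c_t)\le W_n(y)$, and $u^+\le w+|\bar u(0)|$. Hence $\sum_t\beta^tEu^+(c_t)$ is bounded over all paths from $y$. In particular, lifetime utility is always well defined.

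Next put $w=\min\{u-u(1),0\}$. Lemma A.2 at $t=1$ gives $W_n(y_1^*)\ge W_n(y_0)-m_1y_0$, so

$$W_{n+1}(y_0)\ge w(c_0^*)+\beta W_n(y_0)-\beta y_0Em_1.$$

By Lemma A.1, $\beta Em_1\le m_0/\operatorname{ess\,inf}_zf'(x_1^*,z)<\infty$. Thus $W_n(y_0)$ is bounded below. The $W_n$ decrease in $n$ and are upper semicontinuous by induction. Lemma A.3, with $w_n=w$, gives a path of finite lifetime utility for $w$. Since $u\ge w+u(1)$, it has finite lifetime utility for $u$.

By (2.2), no path has higher lifetime utility than the optimal path. The optimal lifetime utility is therefore finite. Its positive part is summable, so its negative part is too. ∎

### A.4 Proof of Theorem 3.2

Let $V(y)$ be the supremum of lifetime utility over paths from $y$. It is concave and nondecreasing, and $V<\infty$ by Section A.3. Put $U_t=E_t\sum_{j\ge0}\beta^ju(c_{t+j}^*)$. Changing only current consumption gives

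$$V(y_t^*+d)\ge U_t+u(c_t^*+d)-u(c_t^*)\qquad(d>-c_t^*).\tag{A.4}$$

So $V$ is finite and continuous near $y_t^*$.

Suppose $V(y_t^*)>U_t$ with positive probability. Then there are a rational $y$ and a path from $y$, with lifetime utility $U$, such that $P(y<y_t^*,\,U_t<U)>0$. Switching to that path on this event, and consuming the surplus at once, contradicts Theorem 3.1. Hence $V(y_t^*)=U_t$.

By (A.4) and concavity, $V'(y_t^*)=m_t$, as in Benveniste and Scheinkman (1979). Together with Theorem 3.1, this gives

$$\beta^tE|V(y_t^*)|\to0,\qquad m_t(y_t^*-y)\le V(y_t^*)-V(y)\quad\text{for all }y\ge0.\tag{A.5}$$

It suffices to show that $\beta^tE[m_ty_t^*]\to0$.

*Condition 1.* Choose $\lambda<1$ with $p=P(R(z)\le\lambda)>0$. When $R(z_{t+1})\le\lambda$, we have $y_{t+1}^*\le\lambda y_t^*$. Apply (A.5) with $y=y_{t+1}^*$ on this event. By independence,

$$p(1-\lambda)E[m_ty_t^*]\le E|V(y_t^*)|+E|V(y_{t+1}^*)|.$$

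The claim follows from (A.5).

*Condition 2.* Let $\varphi(\hat x)>\hat x$. By concavity, $\varphi(x)>x$ on $(0,\hat x]$. Holding a small stock constant shows that $V$ is finite on $(0,\infty)$. Choose $a>0$ so that $\rho=(\varphi(\hat x)-a)/\hat x>1$.

If $y_{t+1}^*\le a$, then $x_{t+1}^*<\hat x$ and

$$f'(x_{t+1}^*,z_{t+1})\ge\frac{f(\hat x,z_{t+1})-y_{t+1}^*}{\hat x-x_{t+1}^*}\ge\rho.$$

If $y_{t+1}^*>a$, then $m_{t+1}\le K=2[V(a)-V(a/2)]/a$. By Lemma A.1,

$$\beta^{t+1}Em_{t+1}\le\rho^{-1}\beta^tEm_t+K\beta^{t+1}.$$

Thus $\beta^tEm_t\to0$. Finally, (A.5) gives $m_ty_t^*\le am_t+V(y_t^*)-V(a)$, and the claim follows.

*Condition 3.* On $(0,1]$, the function $\ln(1+|u(c)|)$ is Lipschitz in $\ln c$. For $c\ge1$, we have $u(1/2)\le u(c/2)\le u(c)$. Hence $|u(c/2)|\le K(1+|u(c)|)$ for some $K$ and all $c>0$. Halving all stocks from date $t$ on leaves at least half of consumption. So (A.5) with $y=y_t^*/2$ gives

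$$\tfrac12m_ty_t^*\le(K+1)E_t\sum_{j\ge0}\beta^j(1+|u(c_{t+j}^*)|).$$

Apply Theorem 3.1. ∎

### A.5 Proof of Theorem 3.3

We use a gliding-hump construction. Starting from a bounded utility function, we add penalties at successively lower levels of consumption. Each costs little in lifetime utility but makes some $Q_t$ large.

First, for every $a>0$ there are $s\in\mathbb N$ and $p>0$ such that

$$P(y_s\le a)\ge p\quad\text{along every path}.\tag{A.6}$$

To see this, set $\alpha_0=y_0$ and $\alpha_{j+1}=(\alpha_j+\varphi(\alpha_j))/2$. Since $\varphi$ is continuous and below the diagonal on $(0,\infty)$, $\alpha_j\downarrow0$. The events $\{f(\alpha_j,z_{j+1})\le\alpha_{j+1}\}$ are independent and have positive probability. If the first $s$ occur, then $y_s\le\alpha_s$.

Let $\mathcal B$ be the set of bounded, negative, continuous functions $u$ on $\mathbb R_+$ that are smooth on $(0,\infty)$, with $u'>0>u''$ and $u'(0+)=\infty$. For $u\in\mathcal B$, standard discounted dynamic programming applies. The value function is continuous, concave, and nondecreasing, it solves the Bellman equation, and the maximizers generate the unique optimal path. Let $J(u)$ be the maximal lifetime utility from $y_0$.

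**Lemma A.4.** *Let $w\in\mathcal B$ and $\epsilon,b,N>0$. There is $u\in\mathcal B$ with*

$$u=w\text{ on }[b,\infty),\quad u'\ge w',\quad u(0)\le w(0)-1,\quad J(u)=J(w)-\epsilon,$$

*whose optimal path has $Q_t>N$ for some $t\ge N$.*

*Proof.* Fix a smooth, convex, nonincreasing $\psi$ on $\mathbb R_+$ that is positive on $[0,1)$ and zero on $[1,\infty)$. Take $b\ge b_n\downarrow0$. The number $J(w-K\psi(\cdot/b_n))$ is continuous in $K\ge0$. By (A.6) with $a=b_n/2$, it tends to $-\infty$ as $K\to\infty$. So there is $K_n>0$ such that $u_n=w-K_n\psi(\cdot/b_n)$ has $J(u_n)=J(w)-\epsilon$. We show that $u=u_n$ works for some large $n$.

Let $-G_n$ be the value function for $u_n$, and let $(c^n,x^n,y^n)$ be the optimal path. Put $H_n(x)=EG_n(f(x,z))$ and $C=-w(0)/(1-\beta)$. The functions $G_n$ and $H_n$ are nonnegative, convex, and nonincreasing.

By (A.6), $G_n(y_0)\ge\beta^spG_n(a)$. Thus $G_n(a)$ is bounded in $n$ for each $a>0$. Passing to a subsequence, $G_n\to G$ locally uniformly on $(0,\infty)$. Since $f\ge\varphi>0$, dominated convergence and convexity give $H_n\to H$ locally uniformly, where $H(x)=EG(f(x,z))$.

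*Step 1: $G(0+)=H(0+)=\infty$.* Suppose $G\le C'$. Mix the optimal path for $w$, with weight $1-\gamma$, and the path that always consumes half of output, with weight $\gamma\in(0,1)$. Up to any fixed date $T$, consumption and output along the mixture exceed some constant $a>0$. For $b_n<a$, following the mixture for $T$ periods and then behaving optimally gives

$$J(w)-\epsilon=J(u_n)\ge J(w)-\gamma C-\beta^TG_n(a).$$

Letting $n\to\infty$ yields $\epsilon\le\gamma C+\beta^TC'$, which is false for small $\gamma$ and large $T$. So $G(0+)=\infty$, and $H(0+)=\infty$ by monotone convergence. Since $-u_n(0)=(1-\beta)G_n(0)$, we also have $u_n(0)\to-\infty$.

*Step 2: For each $t$ there is $a_t>0$ such that, for all large $n$, almost surely $x_{j+1}^n\ge a_t$ and $c_j^n>b_n$ for all $j\le t$.* Suppose inductively that $y_j^n\ge a>0$ for all large $n$. Then

$$\beta H_n(x_{j+1}^n)\le G_n(y_j^n)\le G_n(a).$$

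Choose $a'>0$ with $\beta H(a')>G(a)$. For large $n$, we get $x_{j+1}^n\ge a'$, and so $y_{j+1}^n\ge\varphi(a')$.

Also, $u_n'(c_j^n)$ is at most the right derivative of $-G_n$ at $y_j^n$, since extra output can be consumed. That derivative is at most $2G_n(a/2)/a$, which is bounded in $n$. As $u_n'(b_n)=w'(b_n)\to\infty$, we have $c_j^n>b_n$ for large $n$.

*Step 3: There are $s$ and $L>0$ such that, for each $t\ge s$ and all large $n$,*

$$\beta^{t+1}EH_n(x_{t+1}^n)\ge L.\tag{A.7}$$

Choose $a$ with $G(a)>C+1$, and take $s,p$ from (A.6). By Step 2, $u_n(c_j^n)=w(c_j^n)\ge w(0)$ for $j\le t$ and large $n$. On $\{y_s^n\le a\}$, the Bellman equation therefore gives

$$C+1\le G_n(y_s^n)\le C+\beta^{t+1-s}E_sH_n(x_{t+1}^n).$$

Thus (A.7) holds with $L=\beta^sp$.

*Step 4: Let $\kappa=(1-\beta)/4$. For each $\theta>0$ there is $\eta>0$ such that*

$$H((1+\theta)x)<(1-\kappa)H(x)\qquad(0<x\le\eta).\tag{A.8}$$

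Consuming $b_n$ out of $x+b_n$ gives $G_n(x+b_n)\le C+\beta H_n(x)$. Hence $G(x)\le C+\beta H(x)$. Moreover,

$$(G(y')-G(x))^+=\int_0^x1\{y'\le y\}\,|G'(y)|\,dy.$$

Take expectations and use (3.3). For small $x$,

$$\begin{aligned}H((1+\theta)x)&\le G(x)+\kappa E\big(G(f(x,z))-G(x)\big)^+\\&\le C+(\beta+\kappa)H(x).\end{aligned}$$

By Step 1, $C<2\kappa H(x)$ for small $x$. Since $\beta+3\kappa=1-\kappa$, (A.8) follows.

*Step 5: Conclusion.* Put $\theta=\kappa L/(4N)$ and take $\eta$ from Step 4. Fix $t\ge\max(s,N)$ with $\beta^{t+1}H(\eta)<L/2$. For large $n$, (A.8) holds for $H_n$ on $[a_t,\eta]$.

Write $x=x_{t+1}^n$. Since $c_t^n>0$, saving can be increased. The first-order condition and convexity of $H_n$ give, on $\{x\le\eta\}$,

$$u_n'(c_t^n)\,x\ge\frac\beta\theta\,[H_n(x)-H_n((1+\theta)x)]\ge\frac{\beta\kappa}\theta H_n(x).$$

On $\{x>\eta\}$, we have $H_n(x)\le H_n(\eta)$. By (A.7), for large $n$,

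$$Q_t\ge\frac\kappa\theta\,[L-\beta^{t+1}H_n(\eta)]\ge2N.\qquad∎$$

We also need a stability property. Let $u\in\mathcal B$, and suppose its optimal path has $Q_t>N$. Then there is $\tau>0$ such that every path with lifetime utility at least $J(u)-\tau$ satisfies $\beta^tE[u'(c_t)x_{t+1}]>N$, with the convention $\infty\cdot0=0$.

To prove this, take any sequence of paths whose utilities tend to $J(u)$. Averaging each with the optimal path shows that, for every $j$,

$$E\Big[u\Big(\frac{c_j+c_j^*}2\Big)-\frac{u(c_j)+u(c_j^*)}2\Big]\to0.$$

The integrand is nonnegative and strictly increases as $c_j$ moves away from $c_j^*$. Along a subsequence, therefore, $c_j\to c_j^*$ almost surely for all $j\le t$. The constraints then give $x_{t+1}\to x_{t+1}^*$, and Fatou's lemma proves the property.

Now start from $u_0(c)=-1/(1+\sqrt c)$. Given $u_{k-1}$, apply Lemma A.4 with $b=1/k$, $N=k$, and

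$$\epsilon=\epsilon_k=2^{-k}\min\{1,\tau_1,\dots,\tau_{k-1}\}.$$

This gives $u_k$, a date $t_k\ge k$, and a stability constant $\tau_k$.

The $u_k$ decrease to a function $u$ that equals $u_k$ on $[1/(k+1),\infty)$. It has the stated regularity, $u(0)=u(0+)=-\infty$, and $u'\ge u_k'$ for all $k$. Apply Lemma A.3 to the $u_k$ and their value functions. It gives a path whose lifetime utility for $u$ is at least

$$\lim_jJ(u_j)=J(u_k)-\sum_{j>k}\epsilon_j\ge J(u_k)-\tau_k.$$

No path does better, because $u\le u_j$ for all $j$. This path is therefore optimal, with finite utility. It is interior because $u(0)=-\infty$, and unique by strict concavity.

Its lifetime utility for $u_k$ is at least $J(u_k)-\tau_k$. Stability and $u'\ge u_k'$ give $Q_{t_k}>k$ for every $k$.

It remains to check that each $Q_t$ is finite. The value function $V$ for $u$ is finite on $(0,\infty)$ by (A.6), and $V(0+)=-\infty$ because $V\le u$. The first part of Step 2 then shows that $y_t^*\ge a$ for some constant $a>0$ depending on $t$. By (A.5), $m_ty_t^*\le2|V(a/2)|$. ∎

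### A.6 Proof of Propositions 4.1 and 4.3

Assumption 3.1 holds in every case. In Proposition 4.1, $\varphi'(0)=\min_zR(z)$. In Proposition 4.3(i), $\varphi'(0)=\underline zF'(0)+1-\delta$. In both settings there are three cases.

- If $\varphi'(0)<1$, then $P(R(z)<1)>0$, and Theorem 3.2 applies.
- If $\varphi'(0)>1$, then $\varphi(x)>x$ near zero, and Theorem 3.2 applies.
- If $\varphi'(0)=1$, strict concavity gives $\varphi(x)<x$ for all $x>0$. Also $\varphi((1+\theta)x)>x$ for small $x$, so the left side of (3.3) is zero. Theorem 3.3 applies.

Now let $z$ be lognormal with distribution function $\Phi$, and let $\delta<1$. If $F'(0)<\infty$, then $P(R(z)<1)>0$. Suppose instead that $F'(0)=\infty$. We have $\varphi(x)=(1-\delta)x<x$. For $y\le x$,

$$P(f(x,z)\le y)=\Phi(\zeta),\qquad\zeta=\frac{y-(1-\delta)x}{F(x)}\le\frac{\delta x}{F(x)},$$

and the last bound tends to zero with $x$. If $\zeta\le0$, both sides of (3.3) vanish. Otherwise its left side is at most $\Phi(\lambda\zeta)$, where

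$$\lambda=\max\{1/2,\ 1-(1-\delta)\theta/\delta\}<1.$$

For the lognormal law, $\Phi(\lambda\zeta)/\Phi(\zeta)\to0$ as $\zeta\downarrow0$. So Assumption 3.3 holds, and Theorem 3.3 applies. ∎

### A.7 Proof of Proposition 4.2

The ratio $\Gamma(a+1/2)/\Gamma(a)$ increases in $a>0$ by log-convexity. Hence $u'$ is positive and strictly decreasing. The stated path is feasible, with $y_t^*=1/(2t+1)$. Put

$$\pi_t=\beta^tu'(c_t^*)=\left[\frac{\Gamma(t+3/2)}{\Gamma(t+1)}\right]^2.$$

Then $\pi_{t-1}=\pi_tf'(x_t^*)$ for $t\ge1$, and $\pi_t\sim t$. Thus $Q_t=\pi_t/(2t+2)\to1/2$.

Optimality follows from a curvature argument of the kind used by Cass (1972). For any other path, put $d_t=x_t^*-x_t$ for $t\ge1$. All stocks lie in $[0,1]$, so

$$f(x_t)-f(x_t^*)=-f'(x_t^*)d_t-\frac{d_t^2}{(1+x_t^*)^2(1+x_t)}\le-f'(x_t^*)d_t-\frac{d_t^2}8.$$

By concavity of $u$ and the Euler equation,

$$\sum_{t=0}^T\beta^t[u(c_t)-u(c_t^*)]\le\pi_Td_{T+1}-\frac18\sum_{t=1}^T\pi_td_t^2.$$

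Suppose the left side exceeds some $\kappa>0$ for all large $T$. Then $d_{T+1}\ge\kappa/\pi_T$ for large $T$, so $\sum_t\pi_td_t^2=\infty$. But $\pi_Td_{T+1}\le Q_T$ is bounded, so the right side tends to $-\infty$. This contradiction proves (2.2). Lifetime utility is finite by Theorem 3.1. ∎
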